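# A Sharp Memory Threshold for Hybrid Stochastic Gradient Hamiltonian Monte Carlo with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Stochastic Gradient Hamiltonian Monte Carlo (HSG-HMC) reduces variance by evaluating each sample at two consecutive iterates. Its guarantees require mean-square smooth samples. We ask what happens when the potential is smooth but the individual losses have kinks, as in quantile regression. We prove that the method is then inconsistent. For every smooth dissipative potential and every bounded oracle with a kink, all iterates stay a fixed Wasserstein distance from the target as the stepsize $\eta$ tends to zero. The plain stochastic gradient has no such defect. We also determine which weights repair the method: a periodic schedule is consistent if and only if the estimator forgets in $o(1/\eta)$ iterations. When the potential has a Lipschitz Hessian, a constant weight $\rho\ge\eta$ has worst-case 2-Wasserstein bias $\eta+\eta^2/\rho^2$, up to a logarithm. The choice $\rho=\sqrt\eta$ therefore gives a first-order sampler for nonconvex potentials with discontinuous stochastic gradients.

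## Introduction

We study the task of drawing a sample from

$$\pi(dx)\propto e^{-f(x)}dx,\qquad x\in\mathbb R^d,$$

where the potential $f$ is smooth, possibly nonconvex, and accessible through unbiased stochastic gradients $\nabla F(x,\xi)$. The simplest Hamiltonian method, SG-UL-MCMC (Cheng et al. 2018), inserts these gradients into the underdamped Langevin dynamics. SRVR-HMC (Zou, Xu, and Gu 2019) and HSG-HMC (Zhang et al. 2021) instead carry a gradient estimate forward and correct it by $\nabla F(x_k,\xi_k)-\nabla F(x_{k-1},\xi_k)$. HSG-HMC needs one sample per iteration and remembers each correction for about $1/\eta$ iterations.

The analyses of both methods assume that the correction has second moment $O(|x_k-x_{k-1}|^2)$. Quantile losses, hinge losses and ReLU units violate this assumption, even when averaging over the data makes $f$ smooth. Their gradients jump with probability proportional to the distance travelled. Such events become rare as $\eta\to0$, so one might expect only a slower rate. This raises a question:

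> *If the target is smooth but the samples have kinks, for which weights does the hybrid estimator still give a valid sampler?*

Our contributions are the following.

- We prove that HSG-HMC with its recommended weights fails on **every** instance with a kink, for every small stepsize and every stopping index (Theorem 1). Kinks make the tails of the iterates heavier than those of any dissipative target.
- We give a time-uniform $\mathcal W_2$ bound for arbitrary weights and nonconvex potentials (Theorem 2). Together, the two theorems give a necessary and sufficient condition for consistency (Corollary 1).
- We show that the bound is sharp, up to logarithms, for constant and restarted weights (Theorem 3). Shortening the memory from $\eta^{-1}$ to $\eta^{-1/2}$ iterations gives first-order accuracy and adds no hyperparameter.

| Weights $\rho_k$ | Memory (iterations) | Long-run $\mathcal W_2$ bias |
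|---|---|---|
| $1/k$, restarted every $\lceil\eta^{-1}\rceil$ steps (HSG-HMC) | $\eta^{-1}$ | $\Theta(1)$ |
| $1/k$, never restarted | $\infty$ | $\Omega(1)$ |
| $1/k$, restarted every $L\le\lceil\eta^{-1}\rceil$ steps | $L$ | $\tilde\Theta(\eta+\eta^2L^2)$ |
| constant $\rho\in[\eta,1]$ | $1/\rho$ | $\tilde\Theta(\eta+\eta^2/\rho^2)$ |
| constant $\sqrt\eta$ | $\eta^{-1/2}$ | $\tilde\Theta(\eta)$ |

*Table 1: Bias in the presence of kinks. The first two rows hold for every instance. In the other rows, the upper bounds hold whenever $\nabla^2f$ is Lipschitz, and a Gaussian target attains the lower bounds.*

## Notation and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The Wasserstein distances satisfy $\mathcal W_1\le\mathcal W_2$, and TV denotes total variation. Positive constants $C,c$ may depend on $d$, $f$, the oracle, the friction and a moment order $p$. They never depend on $\eta$, the weights or the iteration. The symbol $\tilde\Theta$ hides powers of $\log(1/\eta)$.

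**Underdamped Langevin dynamics.** Fix a friction $\gamma>0$ and rescale time so that the mass is one:

$$dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla f(X_t)\,dt+\sqrt{2\gamma}\,dB_t.\tag{1}$$

We use two known facts, valid under Assumption 1 below.

- **(F1)** The law of (1) at time $t$, started from $z$, is within $C(1+|z|)e^{-ct}$ of $\pi\otimes N(0,I_d)$ in TV. Eberle, Guillin, and Zimmer (2019) prove this in $\mathcal W_2$. It passes to TV because the time-one laws from $z$ and $z'$ are within $C|z-z'|$ in TV (Guillin and Wang 2012).
- **(F2)** The target satisfies $\pi(|x|\ge r)\le Ce^{-cr^2}$ and $\mathcal W_2(\nu,\pi)^2\le C\,\mathrm{KL}(\nu\|\pi)$ for all $\nu$ (Cattiaux, Guillin, and Wu 2010; Raginsky, Rakhlin, and Telgarsky 2017).

## Methodology

Algorithm 1 is the method of Zhang et al. (2021) with arbitrary deterministic weights $\rho_k\in[0,1]$. The samples $\xi_k$ are i.i.d. and independent of $B$.

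**Algorithm 1 (HSG-HMC with general weights).** Set $x_0=v_0=0$ and $\rho_0=1$. For $k=0,1,\dots$:

1. Compute $g_k=\nabla F(x_k,\xi_k)+(1-\rho_k)\big(g_{k-1}-\nabla F(x_{k-1},\xi_k)\big)$.
2. Solve (1) exactly on $[k\eta,(k+1)\eta]$ from $(x_k,v_k)$, with $\nabla f(X_t)$ replaced by $g_k$. Call the endpoint $(x_{k+1},v_{k+1})$.

From now on $(X_t,V_t)$ denotes this interpolation. The *restarted schedule of period $L$* is $\rho_k=1/i(k)$, where $i(k)=1+((k-1)\bmod L)$. Zhang et al. recommend $L=\lceil1/\eta\rceil$. The choice $\rho_k\equiv1$ is SG-UL-MCMC.

Put $\zeta(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$. The gradient error $e_k=g_k-\nabla f(x_k)$ equals

$$e_k=\sum_{j\le k}w_{jk}D_j,\qquad w_{jk}=\prod_{i=j+1}^k(1-\rho_i),\qquad D_j=\zeta(x_j,\xi_j)-(1-\rho_j)\zeta(x_{j-1},\xi_j).$$

We describe a schedule by its *half-life* $\ell$ and its largest *influence* $I$:

$$\ell=\inf\{n\ge1:\ w_{j,j+n}\le\tfrac12\text{ for all }j\},\qquad I=\max\Big\{1,\ \sup_{j\ge1}\rho_j\sum_{k\ge j}w_{jk}\Big\}.$$

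Telescoping and the bound $w_{jk}\le2^{-\lfloor(k-j)/\ell\rfloor}$ give

$$\sum_{j\le k}\rho_jw_{jk}=1,\qquad \sum_{j\le k}w_{jk}\le2\ell,\qquad\sum_{k\ge j}w_{jk}\le2\ell,\qquad I\le2\ell.\tag{2}$$

A constant weight has $\ell\le\lceil1/\rho\rceil$ and $I=1$. The restarted schedule has $\ell\le L$ and $I\le1+\log L$.

**Remark 1.** Informally, a step crosses a kink of its own sample with probability of order $\eta$. The error therefore receives jumps of order one at a rate of order one per unit time. Each jump acts as a force for time $\eta\ell$, and the recommended schedule keeps this time bounded away from zero.

## Theoretical Analysis

Complete proofs are in the appendix.

**Assumption 1 (Smoothness and dissipativeness).** *The gradient $\nabla f$ is $M$-Lipschitz, and $\langle\nabla f(x),x\rangle\ge m|x|^2-b$ for some $m,b>0$.*

**Assumption 2 (Bounded noise, continuous on average).** *For all $x,y$, we have $\mathbb E\zeta(x,\xi)=0$, $|\zeta(x,\xi)|\le G$ and $\mathbb E|\zeta(x,\xi)-\zeta(y,\xi)|^2\le\Lambda|x-y|$.*

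The next assumption is used only for negative results. It asks for a kink in one small region.

**Assumption 3 (A kink).** *There are $x^\circ,v^\circ\in\mathbb R^d$, a unit vector $u$ and $\kappa>0$ such that*

$$\mathbb P\big(\langle u,\zeta(x+hv,\xi)-\zeta(x,\xi)\rangle\ge\kappa\big)\ge\kappa h$$

*whenever $|x-x^\circ|\le\kappa$, $|v-v^\circ|\le\kappa$ and $0<h\le\kappa$.*

For example, ridge-penalized quantile regression at level $q$ has $\xi=(z,y)$ and $\nabla F=mx+z(\mathbf 1\{y<\langle z,x\rangle\}-q)$. Let $z$ be bounded and not almost surely zero. Let the conditional density of $y$ be bounded, Lipschitz and locally bounded below, uniformly in $z$. Then Assumptions 1 and 2 hold and $\nabla^2f$ is Lipschitz. Assumption 3 holds with $v^\circ=u$ for any unit vector $u$ such that $\mathbb P(\langle z,u\rangle>0)>0$.

We begin with two estimates. Let $\lambda_j=|x_j-x_{j-1}|/\eta$, with $\lambda_0=0$.

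**Lemma 1.** *Let Assumption 2 hold. Let $(\mathcal G_j)$ be a filtration such that $x_{j-1},x_j$ are $\mathcal G_{j-1}$-measurable, while $\xi_j$ is $\mathcal G_j$-measurable, has its original law and is independent of $\mathcal G_{j-1}$. Then the $D_j$ are martingale differences, and*

$$\mathbb E[|D_j|^2\mid\mathcal G_{j-1}]\le C(\rho_j^2+\eta\lambda_j).\tag{3}$$

*If $a_j$ are predictable linear maps into a Hilbert space, with deterministic bounds $\|a_j\|\le\alpha_j$, then for $p\ge2$,*

$$\Big\|\sum_ja_jD_j\Big\|_p^2\le C\sum_j\alpha_j^2\big(\rho_j^2+\eta\|\lambda_j\|_p\big)+C\max_j\alpha_j^2.\tag{4}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold and fix $p\ge2$. If $\eta\ell\le2$ and $\eta$ is small enough, then $\|X_t\|_p$, $\|V_t\|_p$, $\|\lambda_k\|_p$ and $\|e_k\|_p$ are at most $C$ for all $t$ and $k$.*

Our first theorem shows that long memory is incompatible with kinks.

**Theorem 1.** *Let Assumptions 1–3 hold.*

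*(i) For every $t_0>0$ there are $c,\eta_0>0$ with the following property. If $\eta\le\eta_0$, $(j'-j)\eta\ge t_0$ and $w_{jj'}\ge1/2$, then, whatever the law of $(x_j,v_j,g_j)$,*

$$\max_{j\le k\le j'}\mathcal W_1(\mathrm{Law}(x_k),\pi)\ge c.$$

*(ii) For the restarted schedule with $L=\lceil1/\eta\rceil$ and all small $\eta$, we have $\inf_{k\ge0}\mathcal W_1(\mathrm{Law}(x_k),\pi)\ge c$.*

*Proof sketch.* The estimator collects $r$ aligned jumps in a short time with probability at least $e^{-Cr\log r}$. It remembers them long enough to carry the position a distance of order $r$. The target gives that region probability at most $Ce^{-cr^2}$. □

**Remark 2.** A mini-batch of fixed size does not help. The averaged oracle still satisfies Assumption 3: one sample jumps, and by Chebyshev's inequality the others do not cancel it. Part (i) thus also applies to SRVR-HMC with a fixed inner batch and epochs of length at least $c/\eta$, even with exact gradients at the restarts.

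Our second theorem shows that short memory suffices.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\beta=\eta I+(\eta\ell)^2$. If $\beta\le c$ and $K\eta\ge C\log(1/\beta)$, then*

$$\mathcal W_2(\mathrm{Law}(x_K),\pi)\le C\sqrt\beta\,\log(1/\beta).$$

*If $\nabla^2f$ is also Lipschitz, the bound improves to $C\beta\log(1/\beta)$.*

*Proof sketch.* We shift the trajectory so that the gradient error becomes a small drift, and remove this drift by a change of measure. Conditionally on the whole shifted path, the $D_j$ remain martingale differences. The leading term of the likelihood ratio therefore averages to zero. □

Define the long-run bias by $\mathrm{Bias}(\eta)=\limsup_k\mathcal W_2(\mathrm{Law}(x_k),\pi)$.

**Corollary 1.** *Let Assumptions 1–3 hold, and choose any periodic schedule $(\rho_k)_{k\ge1}$ for each $\eta$. Then, as $\eta\to0$,*

$$\mathrm{Bias}(\eta)\to0\quad\Longleftrightarrow\quad\eta\ell\to0.$$

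*Proof.* If $\eta\ell\to0$, then $\beta\to0$ by (2), and Theorem 2 applies. Otherwise $\eta\ell\ge2t_0>0$ along a subsequence. For small $\eta$ in it, some $j$ has $w_{j,j+\lceil t_0/\eta\rceil}>1/2$. By periodicity infinitely many $j$ do, and Theorem 1(i) applies to each. □

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $\nabla^2f$ be Lipschitz, and take $\rho_k=\sqrt\eta$ for $k\ge1$. Then $\limsup_k\mathbb E|e_k|^2\le C\sqrt\eta$, and a suitable $\eta$ gives $\mathcal W_2$-accuracy $\epsilon$ with $O(\epsilon^{-1}\log^2(1/\epsilon))$ samples.*

*Proof.* Here $\beta\le5\eta$, so Theorem 2 gives the sample bound. By (3) and Lemma 2, the limiting mean square error is at most $C(\rho^2+\eta)/\rho$. □

Kinks lie exactly on the boundary of the regularity that the recommended schedule tolerates.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $\mathbb E|\zeta(x,\xi)-\zeta(y,\xi)|^2=o(|x-y|)$ uniformly as $|x-y|\to0$, then the restarted schedule with $L=\lceil1/\eta\rceil$ has $\mathrm{Bias}(\eta)\to0$.*

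Finally, we show that Theorem 2 is sharp and that the inconsistency can be large. Let $\{\cdot\}$ denote the fractional part. For $G\ge1$ and $\xi$ uniform on $[0,1)$, take

$$f(x)=\frac{x^2}2,\qquad \nabla F(x,\xi)=x+2G\Big(\frac12-\Big\{\frac x{2G}+\xi\Big\}\Big).\tag{5}$$

Each $F(\cdot,\xi)$ is convex and piecewise linear, the target is $N(0,1)$, and Assumptions 1–3 hold.

**Theorem 3.** *For example (5) and $\eta\le\eta_0(G,\gamma)$, the following hold with $c$ depending only on $\gamma$.*

*(i) A constant weight $\rho\in[\eta,1]$ gives $\liminf_k\mathbb Ex_k^2\ge1+c(\eta+G\eta^2/\rho^2)$.*

*(ii) A restarted schedule with $L\le\lceil1/\eta\rceil$ gives $\liminf_k\mathbb Ex_k^2\ge1+c(\eta+G\eta^2L^2)$.*

*(iii) Every schedule with $\eta\ell\le2$ has $\liminf_k\mathbb Ee_k^2\ge\sqrt\eta/6$.*

Since $\mathcal W_2(\mathrm{Law}(x_k),\pi)\ge\|x_k\|_2-1$, this gives the remaining lower bounds in Table 1. The recommended schedule inflates the second moment by at least $cG$, however small $\eta$ is. By (iii), no consistent periodic schedule improves the order of the mean square error in Corollary 2.

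## Related Work

The hybrid estimator is due to Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019). The weight $1/k$ also appears in Li et al. (2020). Zou, Xu, and Gu (2019), Zhang et al. (2021), Hu, Huang, and Huang (2021), and Sahin et al. (2026) give sufficient conditions for sampling with recursive estimators. The first two need $\tilde O(\epsilon^{-4})$ samples for a fixed nonconvex target, under smoothness of the samples. We know of no earlier necessary and sufficient condition on the weights, and no earlier proof that kinks make such a sampler inconsistent.

Liang, Neufeld, and Zhang (2024) analyze plain stochastic gradient HMC with discontinuous gradients. They allow unbounded noise and obtain Wasserstein bounds of fractional order in $\eta$. Theorem 2 gives first order, up to a logarithm, for bounded noise and a Lipschitz Hessian, and it covers recursive estimators.

That centered, independently drawn gradient noise acts only at second order is exploited by Das, Nagaraj, and Raj (2023) and Paulin and Whalley (2026). Our shift adapts coupling by change of measure (Guillin and Wang 2012). The tail argument is modeled on the classical $e^{-r\log r}$ tails of Lévy processes with bounded jumps (Sato 1999). Rejection-based samplers reach polylogarithmic dependence on $1/\epsilon$ under light-tailed noise (Chen et al. 2026), so our sharpness claims concern Algorithm 1 only.

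## Conclusion

When the samples have kinks, HSG-HMC with periodic weights is consistent exactly when its memory is $o(1/\eta)$ iterations. The recommended schedule fails this condition, while the weight $\sqrt\eta$ both reduces variance and gives first-order bias, up to a logarithm.

Our results keep the friction fixed and do not cover the practice of scaling it with $1/\eta$. They require a smooth $f$, which excludes finite sums that inherit the kinks. The constants are not tracked and may be exponential in $d$.

## Appendix

Write $\underline t=\eta\lfloor t/\eta\rfloor$.

### A. Proofs of Lemmas 1 and 2

**Lemma 1.** We have $|D_j|\le2G$ and

$$D_j=\rho_j\zeta(x_j,\xi_j)+(1-\rho_j)\big(\zeta(x_j,\xi_j)-\zeta(x_{j-1},\xi_j)\big).$$

This gives the martingale property and (3). For Hilbert-valued martingale differences $d_j$, the Rosenthal–Burkholder inequality (Pinelis 1994) states

$$\Big\|\sum d_j\Big\|_p^2\le C\Big\|\sum\mathbb E[|d_j|^2\mid\mathcal G_{j-1}]\Big\|_{p/2}+C\big\|\max|d_j|\big\|_p^2.$$

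Apply it to $d_j=a_jD_j$ and use the triangle inequality in $L^{p/2}$. □

**Lemma 2.** The function $\mathcal V=1+f-\min f+\frac14|v|^2+\frac14|v+\gamma x|^2$ is comparable to $1+|x|^2+|v|^2$. The generator of (1) maps it to

$$-\tfrac\gamma2|v|^2-\tfrac\gamma2\langle x,\nabla f\rangle+\gamma d\le-c\mathcal V+C.$$

Add an adapted force $q_t$ to the velocity equation. Since $|\nabla_v\mathcal V|^2\le C\mathcal V$, Itô's formula and Young's inequality give $\frac d{dt}\mathbb E\mathcal V^{p/2}\le-c\,\mathbb E\mathcal V^{p/2}+C(1+\mathbb E|q_t|^p)$. Hence the forced solution $Z_t$ satisfies, with $C$ independent of $T$,

$$\sup_{t\le T}\|Z_t\|_p\le C\big(1+\|Z_0\|_p+\sup_{t\le T}\|q_t\|_p\big).\tag{6}$$

Algorithm 1 has $q_t=\nabla f(X_t)-\nabla f(X_{\underline t})-e_{\lfloor t/\eta\rfloor}$. Let $S<\infty$ be the left side of (6). Then $\|\lambda_j\|_p\le S$ for $j\eta\le T$, and (2) and (4) give $\|e_k\|_p^2\le C(1+S)$ for $k\eta\le T$. Thus $S\le C(1+\sqrt S+\eta S)$, so $S\le C$ for small $\eta$. □

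### B. Proof of Theorem 1

Fix $t_1\le\min\{t_0/2,1/4\}$ with $8\gamma t_1\le1$ and $Mt_1^2\le10^{-6}$. Put $n=\lfloor t_1/\eta\rfloor$ and $t=n\eta\in[t_1/2,t_1]$. Constants in this section may depend on $t_1$. Let $R_k=|x_k|+|v_k|+|e_k|$.

**Lemma 3 (a large state becomes a large position).** *Condition on the state at step $i$.*

*(a) If $w_{i,i+2n}\ge1/2$ and $R_i\ge C$, then $\max\{|x_i|,|x_{i+n}|,|x_{i+2n}|\}\ge cR_i$ with probability at least $1/2$.*

*(b) If $w_{i,i+n}\ge1/2$ and $|e_i|\ge C(1+|x_i|+|v_i|)$, then for each $k\in[i+n,i+8n]$ we have $|x_k|\ge c|e_i|$ with probability at least $1/2$.*

*Proof.* Start the clock at step $i$ and consider $s\le8t$. Put $a(s)=(1-e^{-\gamma s})/\gamma\in[s/2,s]$ and $w(s)=w_{i,i+\lfloor s/\eta\rfloor}$. Let $\tilde e_s$ be the gradient error at time $s$ minus $w(s)e_i$. Variation of constants gives

$$X_s=U_s-\int_0^sa(s-r)\nabla f(X_{\underline r})\,dr+Y_s,$$

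where

$$U_s=x_i+a(s)v_i-e_i\int_0^sa(s-r)w(r)\,dr,\qquad Y_s=\int_0^sa(s-r)\big(\sqrt{2\gamma}\,dB_r-\tilde e_r\,dr\big).$$

Let $S=\sup_s\mathbb E(|X_s|+|V_s|)$. By (3) and the first identity in (2), $\mathbb E|\tilde e_s|^2\le C(1+S)$. Grönwall's inequality gives $S\le C(1+R_i+\sqrt S)$, so $S\le C(1+R_i)$. By Markov's inequality, with probability at least $1/2$,

$$\sup_s|Y_s|\le C\sqrt{1+R_i}.$$

Put $Q=|x_i|+t|v_i|+t^2|e_i|\ge t^2R_i$. We have $\sup|U|\le32Q$ and $\sup|X-U|\le32Mt^2\sup|X|+C+\sup|Y|$. On the preceding event it follows that

$$\sup_s|X_s-U_s|\le Q/400+C\sqrt{1+R_i}.\tag{7}$$

For (b), the integral multiplying $e_i$ is at least $t^2/8$ when $s\ge t$. So $|U_s|\ge Q/16$, and (7) concludes.

For (a), the identity $a(2t)=(1+e^{-\gamma t})a(t)$ gives

$$U_{2t}-(1+e^{-\gamma t})U_t+e^{-\gamma t}U_0=-e_i\int_0^{2t}\big[a(2t-r)-(1+e^{-\gamma t})a((t-r)_+)\big]w(r)\,dr.$$

The bracket is nonnegative, because $a(2t-r)=a(t-r)+e^{-\gamma(t-r)}a(t)$ for $r\le t$. The interval $[t,2t]$ contributes at least $t^2/8$ to the integral. With $\mu=\max\{|U_0|,|U_t|,|U_{2t}|\}$, we get $t^2|e_i|\le32\mu$ and then $t|v_i|\le36\mu$. Hence $\mu\ge Q/69$, and (7) concludes. □

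**Lemma 4 (collecting jumps).** *Fix $R$. Suppose that $w_{j,j+n}\ge1/2$, and condition on a state with $R_j\le R$. For $r\ge r_0(R)$ and $\eta\le\eta_0(r)$, the event*

$$E=\big\{|x_{j+n}|+|v_{j+n}|\le|x^\circ|+|v^\circ|+\kappa,\ \ |e_{j+n}|\ge r\big\}$$

*has probability at least $\exp(-C_Rr\log r)$.*

*Proof.* The hypothesis gives $\rho_k\le1/2$ and $\sum_k\rho_k\le\log2$ for $j<k\le j+n$. Start the clock at step $j$. We construct another law $\mathbb Q$ for the path and the samples.

Let $\varphi$ be the cubic curve whose position and velocity go from $(x_j,v_j)$ at time $0$ to $(x^\circ,v^\circ)$ at time $t$. Under $\mathbb Q$, set

$$X_s=\varphi(s)+\sqrt{2\gamma}\int_0^sW_{s'}\,ds'$$

for a Brownian motion $W$. Let $J$ be the last $\lceil1/(r\eta)\rceil$ indices up to $j+n$. Call $k\in J$ *ready* if $|x_{k-1}-x^\circ|\le\kappa$ and $|(x_k-x_{k-1})/\eta-v^\circ|\le\kappa$.

At a ready step, the jump event of Assumption 3 has probability $p_k\ge\kappa\eta$. Toss an independent coin with success probability $\theta=24r^2\eta/\kappa$. On success, draw $\xi_k$ conditioned on the jump event and call the step *forced*. Draw all other samples from their original law. Let $\nu$ be the number of forced steps.

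*The event is likely under $\mathbb Q$.* Given the path and the coins, the unforced $D_k$ are independent and centered. By (3), their total contribution to each gradient error has second moment at most $C_R$. A forced step contributes at least $\kappa/4-\rho_kG$ to $\langle u,e_{j+n}\rangle$.

The event $\{\sqrt{2\gamma}\sup_{s\le t}|W_s|\le\kappa/2\}$ has probability at least some $c_0>0$. On it, for large $r$, all steps in $J$ are ready and the first condition of $E$ holds. Given this event, $\nu$ is binomial with mean at least $24r/\kappa$, so $\nu\ge12r/\kappa$ with probability at least $3/4$. The unforced contribution exceeds $r$ in norm with probability at most $C_R/r^2\le c_0/4$. Thus, with probability at least $c_0/2$, the first condition holds and

$$\langle u,e_{j+n}\rangle\ge3r-G\log2-R-r\ge r.$$

Hence $\mathbb Q(E)\ge c_0/2$.

*The relative entropy is small.* At a ready step the sample has density at most $1+\theta/p_k$ on the jump event and at most $1$ elsewhere. Its relative entropy is at most

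$$(\theta+p_k)\log(1+\theta/p_k)\le\theta\log(1+24r^2/\kappa^2)+\theta.$$

Summing over $J$ gives $Cr\log r$. The forced steps add at most $2G\nu$ to the drift, during a time at most $2/r$. By Girsanov's theorem the path segments contribute

$$\frac1{4\gamma}\mathbb E_{\mathbb Q}\int_0^t\big|\varphi''(s)+\gamma V_s+g_{j+\lfloor s/\eta\rfloor}\big|^2ds\le C_R+\frac Cr\,\mathbb E_{\mathbb Q}\nu^2\le C_Rr.$$

By the chain rule, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C_Rr\log r$. The lemma follows from $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. □

**Proof of (i).** For every $s$,

$$\mathcal W_1(\mathrm{Law}(x_k),\pi)\ge\mathbb P(|x_k|\ge s)-\pi(|x|\ge s-1).\tag{8}$$

We have $j+2n\le j'$, so $w_{j,j+2n}\ge1/2$. Choose $R$ so large that Lemma 3(a) applies and $\pi(|x|\ge cR-1)\le1/24$.

If $\mathbb P(R_j>R)\ge1/2$, then one of $x_j,x_{j+n},x_{j+2n}$ has norm at least $cR$ with probability at least $1/12$. Then (8) gives the claim.

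Otherwise, apply Lemma 4 at step $j$ and Lemma 3(b) at step $j+n$. For large $r$ and $\eta\le\eta_0(r)$,

$$\mathbb P(|x_k|\ge cr)\ge\tfrac14e^{-C_Rr\log r}\qquad(j+2n\le k\le j+9n).\tag{9}$$

By (F2) we can fix $r$ so that the right side is at least $2\pi(|x|\ge cr-1)$. Apply (8) with $k=j+2n$.

**Proof of (ii).** By Lemma 2, $\mathbb E|x_k|\le Ck\eta$, with $C$ independent of $t_1$. Taking $t_1$ small gives $\mathbb E|x_k|\le\frac12\int|x|\,d\pi$ for $k<4n$, which settles these indices.

Lemma 2 also gives an $R$ with $\mathbb P(R_j>R)<1/2$ for all $j$. So (9) holds whenever $w_{j,j+2n}\ge1/2$. Let $k\ge4n$. If $i(k)\ge4n$, take $j=k-2n$, for which $w_{j,j+2n}=1-2n/i(k)$. Otherwise take $j=k-i(k)-2n$, for which $w_{j,j+2n}=1-2n/L$. In both cases $w_{j,j+2n}\ge1/2$ and $2n\le k-j\le6n$, so (8) and (9) apply. □

### C. Proof of Theorem 2

Assume first that $\nabla^2f$ is Lipschitz. Put $\tau=\eta\ell\le\sqrt\beta$, and note that $\eta\le\beta$. Let $T$ be $C_1\log(1/\beta)$ rounded up to a multiple of $\eta$, with $C_1$ large.

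Relabel step $K-T/\eta$ as step $0$, and let $\mathcal F_0$ contain the history through that step. By Lemma 2, the initial state $(x_0,v_0,e_0)$ has bounded moments of each fixed order. Put $w_j(s)=w_{j,\lfloor s/\eta\rfloor}$ for $s\ge j\eta$, and $w_j(s)=0$ before. The gradient error at time $s$ is

$$w_0(s)e_0+\tilde e_s,\qquad\tilde e_s=\sum_{j\ge1}w_j(s)D_j.$$

For any function $q\ge0$ on $[0,T]$, Cauchy–Schwarz gives $(\int qw_j)^2\le\int w_j\int q^2w_j$. Also $\int w_j\le2\tau$ and $\rho_j\int w_j\le\eta I$. With (2), this yields

$$\sum_{j\ge1}(\rho_j^2+\eta)\Big(\int qw_j\Big)^2\le\int q^2\sum_{j\ge1}(\eta I\rho_j+2\tau\eta)w_j\le4\beta\int q^2.\tag{10}$$

**Step 1: shifting the path.** Define

$$h_s=\min\{1,T-s+\beta\},\qquad\psi(r)=r(1-r)_+^3,\qquad\Gamma(t,s)=h_s\psi\Big(\frac{t-s}{h_s}\Big),$$

and put $\delta_t=\int_0^t\Gamma(t,s)\tilde e_s\,ds$. The kernel and its first two $t$-derivatives vanish for $t-s>h_s$. Moreover,

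$$|\Gamma|+|\partial_t\Gamma|\le C,\qquad|\partial_t^2\Gamma|\le C/h_s,\qquad0\le\Gamma(T,s)\le\beta.$$

The last bound and Lemma 2 give $\|\delta_T\|_4\le C\beta$ under the law $\mathbb P$ of the algorithm. It therefore suffices to study $Y_T$, where $Y=X+\delta$.

Since $\psi(0)=0$ and $\psi'(0)=1$, we have $\delta_t''=\tilde e_t+\int_0^t\partial_t^2\Gamma\,\tilde e_s\,ds$. So $U=Y'$ satisfies

$$dU_t=-\big(\gamma U_t+\nabla f(Y_t)+\mathbf 1_{t\le T/2}\,w_0(t)e_0\big)dt+\sqrt{2\gamma}\,dW_t,\tag{11}$$

where $dW_t=dB_t+b_t\,dt$, $b=b^{(1)}+b^{(2)}$, and

$$\sqrt{2\gamma}\,b_t^{(1)}=\int_0^t\big(\partial_t^2\Gamma+\gamma\,\partial_t\Gamma+\Gamma\,\nabla^2f(Y_t)\big)\tilde e_s\,ds,$$

$$\sqrt{2\gamma}\,b_t^{(2)}=\nabla f(Y_t)-\nabla f(X_{\underline t})-\nabla^2f(Y_t)\delta_t-\mathbf 1_{t>T/2}\,w_0(t)e_0.$$

For $t>T/2$ we have $w_0(t)\le2^{-\lfloor t/\tau\rfloor}\le\beta$. Hence

$$|b_t^{(2)}|\le C\big(|\delta_t|^2+|X_t-X_{\underline t}|+\beta|e_0|\big).\tag{12}$$

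**Step 2: changing the measure.** Condition on $\mathcal F_0$ and all samples. For fixed $\eta$ and $T$, the process $\tilde e$ is bounded, and $|b_t|$ grows at most linearly in $\sup_{s\le t}|B_s|$. Girsanov's theorem therefore applies (Karatzas and Shreve 1991, Corollary 3.5.16).

It gives a measure $\mathbb Q$ under which $W$ is a Brownian motion independent of $\mathcal F_0$ and the samples, whose joint law is unchanged. Moreover,

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\big(N_T-\tfrac12\langle N\rangle_T\big),\qquad N_t=\int_0^t\langle b_s,dW_s\rangle.$$

Split $N=N^{(1)}+N^{(2)}$ according to $b$. In Steps 2–4, all norms and expectations are under $\mathbb Q$.

By strong uniqueness for (11), the whole path $Y$ is measurable with respect to $\mathcal H=\sigma(\mathcal F_0,W)$. The shift $\delta_{j\eta}$ depends only on $D_1,\dots,D_{j-1}$. By induction, $x_j=Y_{j\eta}-\delta_{j\eta}$ is measurable with respect to

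$$\mathcal G_{j-1}=\sigma(\mathcal H,\xi_1,\dots,\xi_{j-1}).$$

Thus Lemma 1 applies under $\mathbb Q$, in a filtration that contains the whole path $Y$ from the start.

**Step 3: bounding the drift.** By (6), $\|(Y_t,U_t)\|_p\le C$. Let $S=\sup_{t\le T}\|V_t\|_p$, which is finite. By (4), $\|\tilde e_s\|_p^2\le C(1+S)$. Since $V=U-\delta'$, we get $S\le C+C\sqrt{1+S}$. Hence $\|V_t\|_p\le C$ and $\|\lambda_j\|_p\le C$.

Apply (4) and (10) with $q$ the indicator of $[t-1,t]\cap[0,T]$. This gives $\|\delta_t\|_p^2\le C(\beta+\tau^2)\le C\beta$. By (12),

$$\|b_t^{(2)}\|_p\le C\beta.\tag{13}$$

Next write $b_t^{(1)}=\sum_ja_j(t)D_j$. The matrices $a_j(t)$ are adapted to $(\mathcal F_0,W)$ and vanish for $t<j\eta$. Minkowski's inequality gives

$$\Big(\int_0^T\|a_j(t)\|^2dt\Big)^{1/2}\le\alpha_j:=C\int_0^Th_s^{-1/2}w_j(s)\,ds.$$

Since $\int_0^Th_s^{-1}ds\le T+\log(1/\beta)\le CT$, inequality (10) and Cauchy–Schwarz give

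$$\sum_j\alpha_j^2(\rho_j^2+\eta)\le C\beta T,\qquad\max_j\alpha_j^2\le C\tau T.\tag{14}$$

Apply (4) in $L^2([0,T];\mathbb R^d)$. Together with (13), it gives $\|\langle N\rangle_T\|_p\le C\sqrt\beta\,T\le C\beta^{1/3}$.

Let $A$ be the event that $|N_t|+\langle N\rangle_t<1$ for all $t\le T$. The Burkholder–Davis–Gundy and Markov inequalities, with $p=48$, give $\mathbb Q(A^c)\le C\beta^8$. At the first time this condition fails, the density process is at most $3$. So $\mathbb P(A^c)\le C\beta^8$ as well.

**Step 4: the leading term cancels.** Define

$$H=\mathbb E\Big[\mathbf 1_A\frac{d\mathbb P}{d\mathbb Q}\,\Big|\,\mathcal H\Big]\in[0,3].$$

Taylor's formula gives

$$\Big|\mathbf 1_A\frac{d\mathbb P}{d\mathbb Q}-1-N_T\Big|\le C\big(N_T^2+\langle N\rangle_T\big)+(1+|N_T|)\mathbf 1_{A^c}.\tag{15}$$

The last term has $L^2$ norm at most $C\beta^2$. By (13), $\|N_T^{(2)}\|_4\le C\beta\sqrt T$ and $\|\langle N^{(2)}\rangle_T\|_2\le C\beta^2T$.

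Since $D_j$ is known at time $j\eta$, we can write

$$N_T^{(1)}=\sum_j\langle D_j,Z_j\rangle,\qquad Z_j=\int_0^Ta_j(t)^\top dW_t.$$

Each $Z_j$ is $\mathcal H$-measurable, and $\|Z_j\|_8\le C\alpha_j$. The martingale property from Step 2 gives $\mathbb E[N_T^{(1)}\mid\mathcal H]=0$. It also removes all cross terms, so

$$\mathbb E\big[(N_T^{(1)})^2+\langle N^{(1)}\rangle_T\mid\mathcal H\big]\le C\sum_j\big(|Z_j|^2+\alpha_j^2\big)\big(\rho_j^2+\eta\,\mathbb E[\lambda_j\mid\mathcal H]\big).$$

By Hölder's inequality and (14), the right side has $L^2$ norm at most $C\beta T$. Conditioning (15) on $\mathcal H$ now gives

$$\|H-1\|_2\le C\beta T.\tag{16}$$

**Step 5: passing to $\mathcal W_2$.** Let $\mu$ and $\nu$ be the laws of $Y_T$ under $\mathbb P$ and $\mathbb Q$. After time $T/2$, equation (11) is the dynamics (1). By (F1), $\mathrm{TV}(\nu,\pi)\le\beta^8$ when $C_1$ is large.

Let $\phi(y)=\mathbb E_{\mathbb Q}[H\mid Y_T=y]\in[0,3]$, and put $\pi'=\phi\pi/\int\phi\,d\pi$. The measure $\mu-\phi\nu$ is nonnegative and has mass $\mathbb P(A^c)$. With (16), this gives

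$$\mathrm{TV}(\mu,\pi')\le C\beta^8,\qquad\mathrm{KL}(\pi'\|\pi)\le\chi^2(\pi'\|\pi)\le C\beta^2T^2.$$

Both $\mu$ and $\pi'$ have bounded fourth moments. A maximal coupling and Cauchy–Schwarz give $\mathcal W_2(\mu,\pi')\le C\,\mathrm{TV}(\mu,\pi')^{1/4}\le C\beta^2$. By (F2), $\mathcal W_2(\pi',\pi)\le C\beta T$. Adding the bound on $\delta_T$ proves the second claim.

Without a Lipschitz Hessian, omit the terms containing $\nabla^2f$ from both $b^{(1)}$ and $b^{(2)}$. Then (12) holds with $|\delta_t|$ in place of $|\delta_t|^2$, and (13) holds with $\sqrt\beta$ in place of $\beta$. The bounds on $A^c$ are unchanged, and (16) becomes $C\sqrt\beta\,T$. Step 5 gives the first claim. □

### D. Proof of Proposition 1

By hypothesis, $\mathbb E|\zeta(x,\xi)-\zeta(y,\xi)|^2\le|x-y|\,\omega(|x-y|)$ for a bounded function $\omega$ that tends to zero at the origin. Lemma 2 gives $\mathbb E[\lambda_j\omega(\eta\lambda_j)]\to0$ uniformly in $j$. Hence $\mathbb E|D_j|^2\le C\rho_j^2+o(\eta)$, and $\mathbb E|e_k|^2\le C/i(k)+o(1)$.

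On any time window of fixed length $T$, the integrated mean square difference between the algorithm's drift and that of (1) therefore tends to zero, uniformly in the window. Girsanov's theorem, Pinsker's inequality and (F1) give

$$\limsup_{\eta\to0}\ \limsup_k\ \mathrm{TV}(\mathrm{Law}(x_k),\pi)\le Ce^{-cT}.$$

Let $T\to\infty$ and use the fourth moments as in Step 5. □

### E. Proof of Theorem 3

**The exact-gradient chain.** Let $\bar x_k$ be the chain with exact gradients and the same $B$. Expand its one-step matrix and noise covariance to second order in $\eta$. Up to $O(\eta^3)$, they agree with those of

$$dX=V\,dt,\qquad dV=-(\gamma-\eta/2)V\,dt-X\,dt+\sqrt{2\gamma}\,dB.$$

The solution operator of the discrete Lyapunov equation has norm $O(1/\eta)$. So the limiting covariance of the chain is $(1+\eta/(2\gamma))I_2+O(\eta^2)$. In particular, $\mathbb E|\bar x_j-\bar x_{j-1}|\ge\eta/2$ for large $j$.

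**The effect of the noise.** By linearity, $x_k=\bar x_k-\sum_{i<k}\chi_{k-i}e_i$, where $\chi_s$ is the position response after $s$ steps to a unit force acting during the first step. The one-step matrix gives $\chi_s=\eta^2(s-\frac12)(1+O(s\eta))$ for $s\eta\le1$. Fix $t_*=t_*(\gamma)>0$ so that $\chi_s\ge\eta^2s/4$ whenever $s\eta\le t_*$.

Given $B$, the $D_j$ are martingale differences. Hence $\mathbb E[x_k\mid B]=\bar x_k$ and

$$\mathbb Ex_k^2=\mathbb E\bar x_k^2+\sum_{j<k}r_{kj}^2\,\mathbb ED_j^2,\qquad r_{kj}=\sum_{i=j}^{k-1}\chi_{k-i}w_{ji}.\tag{17}$$

For the oracle (5), $\mathbb E\zeta(x,\xi)^2=G^2/3$. With $h=|x-y|$,

$$\mathbb E\big(\zeta(x,\xi)-\zeta(y,\xi)\big)^2=4G^2\Big\{\frac h{2G}\Big\}\Big(1-\Big\{\frac h{2G}\Big\}\Big)\ge2Gh-h^2.$$

Jensen's inequality gives $\mathbb E\lambda_j\ge1/2$ for large $j$, and Lemma 2 bounds $\mathbb E\lambda_j^2$. Therefore, for $\eta\le\eta_0(G,\gamma)$ and all $j$ beyond some $j_0$,

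$$\mathbb ED_j^2\ge\frac{\rho_j^2G^2}3+\frac{(1-\rho_j)G\eta}2\ge\frac{\rho_j^2+G\eta}6.\tag{18}$$

Put $n=\lfloor t_*/(4\eta)\rfloor$. Each of the $2n$ indices $j\in(k-4n,k-2n]$ satisfies

$$r_{kj}\ge c\eta\sum_{i=j}^{j+n-1}w_{ji}.$$

**(i)** The last sum equals $(1-(1-\rho)^n)/\rho\ge c/\rho$. Insert this and (18) into (17).

**(ii)** Let $q=\lceil\min\{L,n\}/8\rceil$. If $q\le i(j)\le L-q+1$, the sum is at least $q/2\ge cL$. At most $(2n/L+1)\min\{L,n\}/4<n$ of the indices violate this condition. Insert the others into (17).

**(iii)** By (18), $\mathbb ED_j^2\ge\rho_j\sqrt\eta/3$. Also $2\rho_jw_{jk}^2\ge w_{jk}^2-w_{j-1,k}^2$. Therefore

$$\mathbb Ee_k^2=\sum_{j\le k}w_{jk}^2\,\mathbb ED_j^2\ge\frac{\sqrt\eta}6\big(1-w_{j_0,k}^2\big),$$

and $w_{j_0,k}\to0$ because $\ell$ is finite. □
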